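# Max-sum with Damping: Tight Runtime Bounds on Trees and Single-Cycle Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-sum is a message passing algorithm for DCOPs that is often run with a damping factor $\lambda\in(0,1)$. Cohen and Zivan showed that on trees the damped algorithm finds the optimal solution in weakly polynomial time. Their upper bound is the product of the number of variables and a logarithm of the costs, while their lower bound is a sum. They also asserted a weakly polynomial guarantee for graphs with a single cycle.

We settle both cases for synchronous Max-sum with binary constraints and finite non-negative costs. For every tree of diameter $D\ge2$ we determine the worst-case convergence time exactly, over problems with a unique optimum, second-best cost $C$ and optimality gap $\eta$. For $C\ge2\eta$ it is $\Theta(D/(1-\lambda)+\log_{1/\lambda}(C/\eta))$. For a single cycle we show that no weakly polynomial guarantee exists. When the optimum remains unique after unrolling the cycle, the worst-case time is linear in the corresponding ratio $C/\eta$, and our bounds match up to a constant factor for domains of size at least three and $C\ge80\eta$. Finally, damping makes the messages converge on every single-cycle problem, with an explicit pseudo-polynomial bound for integer costs, although the limit need not identify an optimal solution.

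## 1 Introduction

In a Distributed Constraint Optimization Problem (DCOP), agents assign values to variables so as to minimize a sum of local costs. Max-sum [10], a form of Belief propagation, is a widely used inference algorithm for this task. It is exact on trees, but a single cycle is enough to make it oscillate forever [14].

Damping counters oscillation by averaging each new message with its predecessor. Agents usually cannot tell whether their graph has cycles, so it matters what damping costs when it is not needed. For trees with $n$ variables, Cohen and Zivan [8] gave the upper bound
$$2(n-2)\log_{1/\lambda}(\widehat C/\eta'),$$
where $\widehat C$ is the largest cost in an undamped message and $\eta'$ is the largest message error that changes no decision. Their lower bound has the form $2(n-2)+\log_{1/\lambda}C$. They added, without proof, that a similar argument gives weakly polynomial time on a single cycle, under the restrictions of [14].

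In this paper we compare the damped algorithm with the undamped algorithm run to a random depth. All results concern the synchronous model of [8], with binary constraints, finite non-negative costs and a fixed $\lambda\in(0,1)$. Our contributions are as follows.

1. On any factor graph, we turn a condition on the undamped computation trees into a runtime bound for every damping factor (Proposition 1).

2. On trees with a unique optimum, we find the exact worst-case number of iterations (Proposition 2). If the diameter is $D\ge2$, the second-best cost is $C$ and the gap is $\eta$, this number is at most
$$2(D-1)+\frac{\big(\sqrt{D-1}+\sqrt{\ln(C/\eta)}\big)^2}{\ln(1/\lambda)}.$$
For fixed $\lambda$ and integer costs up to $M$, the guarantee improves from $O(n\log(nM))$ to $O(D+\log(nM))$.

3. On single-cycle graphs whose optimum remains unique when the cycle is unrolled, we prove convergence to the optimum in $O(ndC/(\eta(1-\lambda)))$ iterations (Proposition 3). Here $d$ is the domain size, and $C,\eta$ refer to the unrolled problems. The bound is tight for $d\ge3$ and $C\ge80\eta$. The time can thus be exponential in the input length, which refutes the single-cycle assertion of [8].

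4. We prove that the damped messages converge on every single-cycle graph, including those on which standard Max-sum oscillates (Proposition 4). For integer costs the time is pseudo-polynomial, and logarithmic in the inverse accuracy.

## 2 Related Work

The closest work is [8] and its journal version [7], which also gives a weakly polynomial guarantee for trees. The instance in our Lemma 4 is their chain, with finite costs. What is new is its exact analysis and the proof that no instance is worse. Zivan, Lev and Galiki [17] analyzed damping through backtrack cost trees, with a convergence result for adjacent symmetric cycles and sufficiently large damping. Zaed, Lev and Zivan [16] studied why damping succeeds. We know of no tight runtime bound in this line of work.

Undamped Max-sum on a single cycle either converges to the optimum or oscillates periodically [14], and the ties that accompany oscillation are studied in [6]. Computation trees and deviations on them go back to Wiberg [15]; see also [2]. Pseudo-polynomial bounds obtained by decomposing long paths of a computation tree are familiar from matching problems [4]. We use these ideas, and add a concavity argument that carries them over to the damped algorithm.

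Damping is closely related to the Krasnoselskii–Mann iteration. For a nonexpansive map with a fixed point in finite dimension, that iteration converges [11], and its residual is $O(1/\sqrt t)$ [9]. For piecewise affine maps the convergence is eventually geometric [12], and error bounds are a standard way to obtain such rates [13]. Akian et al. [1] applied the iteration to dynamic programming operators. Their explicit rates need a unichain assumption and may be exponentially slow in the number of states. Qualitative convergence on a bare cycle is therefore to be expected. Proposition 4 adds an explicit bound without a unichain assumption, and it handles attached trees and the message delay in the model of [8]. Lemma 7 adapts the fox-and-hare argument of [9] to this delay.

## 3 Background

### 3.1 Distributed Constraint Optimization

A problem has $n$ variables with domains of size at most $d$. Each constraint $f$ involves two variables and gives a finite non-negative cost to each pair of their values. A pair of variables has at most one constraint. A solution assigns a value to every variable, and its cost is the sum of the constraint costs. We write $\sigma^*$ for an optimal solution and $\mathrm{OPT}$ for its cost, and assume that there are at least two solutions.

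The factor graph $G$ joins each function-node $f$ to its two variable-nodes. We assume that $G$ is connected. Lengths of paths and cycles count function-nodes.

### 3.2 Max-Sum

Let $Q$ be the collection of all variable-to-function messages, and let $F_x$ be the set of function-nodes adjacent to $x$. For $f$ joining $x$ and $y$, define
$$R_{f\to x}(Q)(a)=\min_b\,[f(a,b)+Q_{y\to f}(b)],$$
$$F(Q)_{x\to f}=\sum_{g\in F_x\setminus\{f\}}R_{g\to x}(Q),\qquad B_x(Q)=\sum_{g\in F_x}R_{g\to x}(Q).$$
Variable $x$ selects a minimizer of its belief $B_x(Q)$.

As in [8], messages start at zero, every node uses the messages of the preceding iteration, and only variable-nodes damp. Hence
$$Q^0=Q^1=0,\qquad Q^t=\lambda Q^{t-1}+(1-\lambda)F(Q^{t-2})\quad(t\ge2).\tag{1}$$
We omit normalization, since adding a constant to a message only adds constants to later messages.

The *convergence time* $T$ is the least $t$ such that, for all $s\ge t$ and all $x$, the value $\sigma^*_x$ is the unique minimizer of $B_x(Q^s)$. The variables receive these beliefs one iteration later.

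The *computation tree* $U_k(x)$ is the tree of non-backtracking paths from $x$, cut after $k+1$ levels of function-nodes. It includes the variable-nodes adjacent to the last level, and its nodes are copies of nodes of $G$. By induction, $B_x(F^k(0))(a)$ is the least cost of an assignment of $U_k(x)$ with root value $a$.

## 4 Damping as a Random Depth

Let $W_1,W_2,\dots$ be independent, with $\Pr(W_i=2+j)=(1-\lambda)\lambda^j$ for $j\ge0$. Set
$$S_k=W_1+\dots+W_k,\qquad N_t=\max\{k:S_k\le t\}.$$
Then $N_0=N_1=0$. Conditioning on whether $W_1=2$ shows that, for $t\ge2$,
$$N_t\text{ is distributed as }\begin{cases}N_{t-1}&\text{with probability }\lambda,\\ 1+N_{t-2}&\text{with probability }1-\lambda.\end{cases}\tag{2}$$
For an integer $H\ge1$ and a real $\rho\ge1$, define the negative binomial quantile
$$\tau(H,\rho)=\min\{t:\Pr(N_t<H)<1/\rho\}.$$
The probability $\Pr(N_t<H)=\Pr(S_H>t)$ is non-increasing in $t$. Put $\beta=\ln(1/\lambda)$, so that $1/\beta\le1/(1-\lambda)\le1+1/\beta$.

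**Lemma 1.** *We have*
$$2H-1+\frac{\ln\rho}{\beta}<\tau(H,\rho)\le2H+\frac{(\sqrt H+\sqrt{\ln\rho})^2}{\beta}.$$
*If $\rho\ge2$, then also $\tau(H,\rho)>H+2H/(3\beta)$, and hence $\tau(H,\rho)=\Theta(H/(1-\lambda)+\log_{1/\lambda}\rho)$ with absolute constants.*

**Proof:** Write $W_i=2+\lfloor E_i/\beta\rfloor$ with independent standard exponential variables $E_i$. With $\Gamma_H=E_1+\dots+E_H$,
$$H+\Gamma_H/\beta<S_H\le2H+\Gamma_H/\beta.\tag{3}$$
For $y>1$, Chernoff's bound gives $\Pr(\Gamma_H\ge yH)\le e^{-H(y-1-\ln y)}$. Take $y=(1+s)^2$ with $s=\sqrt{(\ln\rho)/H}$. If $\rho>1$, then $y-1-\ln y>s^2$, so this probability is below $1/\rho$. For $\rho=1$ it is also below $1$. As $S_H$ is an integer, (3) gives the upper bound.

We have $\tau\ge2H$, and for $t\ge2H$,
$$\Pr(S_H>t)\ge\Pr(W_1-2>t-2H)=\lambda^{t-2H+1}.$$
This gives the first lower bound. The second follows from (3), because the median of $\Gamma_H$ exceeds $H-1/3\ge2H/3$ [5]. □

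Inequalities between vectors, monotonicity and concavity are all understood coordinatewise.

**Lemma 2.** *Let $\Phi$ be monotone and concave. If $z^0,z^1\ge z$ and $z^t\ge\lambda z^{t-1}+(1-\lambda)\Phi(z^{t-2})$ for $t\ge2$, then $z^t\ge\mathbb E\,\Phi^{N_t}(z)$ for all $t$. If $\Phi$ is monotone and affine, the statement also holds with all inequalities reversed.*

**Proof:** Let $m^t=\mathbb E\,\Phi^{N_t}(z)$, so that $m^0=m^1=z$. By (2) and Jensen's inequality,
$$m^t=\lambda m^{t-1}+(1-\lambda)\mathbb E\,\Phi(\Phi^{N_{t-2}}(z))\le\lambda m^{t-1}+(1-\lambda)\Phi(m^{t-2}).$$
Monotonicity and induction give $m^t\le z^t$. For affine $\Phi$ the display is an equality, so the induction works in both directions. □

A *deviation* is an assignment $\sigma$ of $U_k(x)$ with two properties: the root disagrees with $\sigma^*$, and whenever a variable-node agrees with $\sigma^*$, so do all its descendants. Its *excess* is $\sum_f(f(\sigma)-f(\sigma^*))$, summed over the function-nodes of $U_k(x)$. For $a\ne\sigma^*_x$, let $\gamma_k(x,a)$ be the least excess of a deviation with root value $a$.

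**Lemma 3.** *On every factor graph the following hold.*

*(a) If $\sigma$ is a fixed assignment of the untruncated computation tree of $x$ with root value $a$, then*
$$\mathbb E\,B_x(F^{N_t}(0))(a)\le B_x(Q^t)(a)\le\mathbb E\,[\text{cost of }\sigma\text{ on }U_{N_t}(x)].$$

*(b) If $a\ne\sigma_x^*$, then $B_x(Q^t)(a)-B_x(Q^t)(\sigma^*_x)\ge\mathbb E\,\gamma_{N_t}(x,a)$.*

**Proof:** (a) The maps $F$ and $B_x$ are sums of minima of monotone affine functions, so they are monotone and concave. Lemma 2 and Jensen's inequality give the left inequality.

For a non-root variable-node $v$ of the tree, let $z^t_v$ be the entry at $\sigma_v$ of the message in $Q^t$ that corresponds to the edge from $v$ to its parent. Evaluating each minimum at $\sigma$ gives $z^t\le\lambda z^{t-1}+(1-\lambda)\Lambda(z^{t-2})$, where
$$\Lambda(z)_v=\sum_{g\text{ child of }v}\big(g(\sigma)+z_{\text{child of }g}\big).$$
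The map $\Lambda$ is monotone and affine, and $\Lambda^k(0)_v$ is the cost of $\sigma$ on the $k$ levels below $v$. Apply Lemma 2, and evaluate the minima in $B_x$ at $\sigma$ as well.

(b) Let $q^t_{x\to f}=Q^t_{x\to f}-Q^t_{x\to f}(\sigma_x^*)$. For any collection $q$ of messages that vanish at $\sigma^*$, define
$$r_{f\to x}(q)(a)=R_{f\to x}(q)(a)-f(\sigma^*)\quad(a\ne\sigma^*_x),\qquad r_{f\to x}(q)(\sigma_x^*)=0.$$
Since $R_{f\to x}(q^t)(\sigma^*_x)\le f(\sigma^*)$, we have
$$R_{f\to x}(Q^t)(a)-R_{f\to x}(Q^t)(\sigma^*_x)\ge r_{f\to x}(q^t)(a).\tag{4}$$
Define $\Phi$ and $\Psi_x$ as $F$ and $B_x$, with $r$ in place of $R$. Both are monotone and concave. By (1) and (4), $q^t\ge\lambda q^{t-1}+(1-\lambda)\Phi(q^{t-2})$. By (4), Lemma 2 and Jensen's inequality, the difference of beliefs is at least
$$\Psi_x(q^t)(a)\ge\mathbb E\,\Psi_x(\Phi^{N_t}(0))(a).$$
Finally, $\Phi$ is the dynamic programming recursion for the least excess when a node that agrees with $\sigma^*$ forces its subtree to agree. Hence $\Psi_x(\Phi^k(0))(a)=\gamma_k(x,a)$. □

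**Proposition 1.** *Let $H\ge1$ be an integer and $0<\eta\le C$. Suppose that, for all $x$ and all $a\ne\sigma_x^*$, we have $\gamma_k(x,a)\ge\eta-C$ for every $k$, and $\gamma_k(x,a)\ge\eta$ for every $k\ge H$. Then $T\le\tau(H,C/\eta)$.*

**Proof:** By Lemma 3(b), each difference of beliefs is at least $\eta-C\Pr(N_t<H)$. This is positive for $t\ge\tau(H,C/\eta)$. □

The hypothesis does not involve $\lambda$, and the conclusion loses nothing to the branching of the computation tree.

## 5 Convergence Runtime Bounds

For each of the two classes of graphs we give the lower bound first, and then the matching upper bound.

### 5.1 Trees

Let $G$ be a tree of diameter $D\ge2$, and suppose that $\sigma^*$ is the unique optimum. Let $C$ be the least cost of another solution, and let $\eta=C-\mathrm{OPT}$.

**Lemma 4.** *For every tree of diameter $D\ge2$ and all $0<\eta\le C$, there is a problem on this tree with two-valued domains, parameters $C$ and $\eta$, and $T\ge\tau(D-1,C/\eta)$.*

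**Proof:** Use the values $a,b$. Take a longest path $x_0,\dots,x_D$, with $f_j$ joining $x_{j-1}$ and $x_j$. On this path, unequal values cost $C$. Equal values cost $0$, except that $f_1(b,b)=C-\eta$ and $f_D(a,a)=C$. A constraint off the path costs $C$ if its endpoint farther from the path takes $a$, and $0$ otherwise. The messages it sends toward the path are therefore constant vectors.

The all-$b$ solution costs $C-\eta$. Every other solution costs at least $C$, and assigning $a$ to exactly the path variables costs $C$.

Let $\delta^t_j=Q^t_{x_j\to f_j}(a)-Q^t_{x_j\to f_j}(b)$. The function-node $f_D$ always sends the difference $C$ to $x_{D-1}$. Each $f_j$ with $1<j<D$ passes on any difference in $[0,C]$ unchanged. By (1), (2) and induction,
$$\delta^t_j=C\Pr(N_t\ge D-j)\qquad(1\le j<D).$$
Up to a common constant, the beliefs of $x_0$ are $\delta_1^t$ for $a$ and $C-\eta$ for $b$. So $b$ is the unique minimizer exactly when $\Pr(N_t<D-1)<\eta/C$. □

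**Proposition 2.** *Fix any tree of diameter $D\ge2$ and any $0<\eta\le C$. The largest convergence time among problems on this tree with parameters $C$ and $\eta$ is exactly $\tau(D-1,C/\eta)$. For $C\ge2\eta$ it is*
$$\Theta\!\left(\frac{D}{1-\lambda}+\log_{1/\lambda}\frac C\eta\right).$$

**Proof:** The tree $U_k(x)$ is a subtree of $G$ and costs are non-negative, so every excess is at least $-\mathrm{OPT}=\eta-C$. For $k\ge D-1$ we have $U_k(x)=G$. A deviation is then a solution other than $\sigma^*$, and its excess is at least $\eta$. Apply Proposition 1, Lemma 4 and Lemma 1. □

The explicit bound in the introduction is the upper bound of Lemma 1.

### 5.2 Graphs with a Single Cycle

Let $G$ have exactly one cycle, of length $\ell$. It then has $n$ constraints. Choose a variable $y$ on the cycle, detach one of its two cycle constraints, and attach that constraint to a new copy $y'$ of $y$. We call the resulting tree a *block*. Let $G_k$ consist of $k$ blocks in a ring, with $y'$ of each block identified with $y$ of the next. Thus $G_1=G$.

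Let $C$ be the minimum of $\mathrm{cost}(\sigma)/k$, over $1\le k\le d$ and all assignments $\sigma$ of $G_k$ other than the repetition of $\sigma^*$. Put $\eta=C-\mathrm{OPT}$. In this subsection we assume $\eta>0$. This says that no route around the cycle, of one or several laps, is as cheap per lap as $\sigma^*$. It is the usual condition under which standard Max-sum finds the optimum on a single cycle [6,14].

**Lemma 5.** *Let $n\ge3$, $d\ge3$ and $C\ge80\eta>0$. There is a problem on a cycle of $n$ variables, with parameters $C,\eta$ and costs at most $dC$, such that for every $\lambda\in(0,1)$,*
$$T>\frac{n(d-2)\,C}{16\,\eta\,(1-\lambda)}.$$

**Proof:** Put $r=d-1$ and use the values $0,\dots,r$. The constraint $g(x_1,x_2)$ has
$$g(0,0)=C-\eta,\quad g(1,1)=C,\quad g(j,j+1)=0\ \ (1\le j<r),\quad g(r,1)=rC.$$
The other constraints cost $0$ on equal values. All remaining entries cost $dC$, and we call them *penalties*. Every non-penalty entry of $g$ with non-zero values satisfies
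$$g(u,v)=C+(u-v)C.\tag{5}$$

For $k\le d$, an assignment of $G_k$ that uses a penalty costs at least $kC$. An assignment without penalties is either all zero or, by (5), costs exactly $kC$. So $\sigma^*$ is all zero, and the parameters are $C$ and $\eta$.

The tree $U_k(x_1)$ is a path. It has $J=\lceil(k+1)/n\rceil$ copies of $g$ on the side of $x_2$, and $J'=\lfloor(k+1)/n\rfloor$ copies on the other side.

Consider an assignment with root value $0$, and split the path at its penalties. Each segment is all zero or all non-zero. By (5), a non-zero segment with $j$ copies of $g$ costs at least $jC-(r-1)C$. The penalty on its root side costs $dC$, which covers both this saving and the cost of $\sigma^*$ at that constraint. So the least cost with root value $0$ is $(C-\eta)(J+J')$.

For $s=0,\dots,r-1$, define an assignment with root value $1$ and no penalties, as follows. On the side of $x_2$, it stays at $1$ across the first $s$ copies of $g$, and then cycles through $1,2,\dots,r,1,\dots$. On the other side it is constantly $1$. By (5), its cost is
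$$C(J+J')-C\big(\max(J-s,0)\bmod r\big).$$
When $J\ge r-1$, the subtracted term averages $C(r-1)/2$ over $s$. Lemma 3(a), averaged over $s$ and with $k=N_t$, gives
$$B_{x_1}(Q^t)(1)-B_{x_1}(Q^t)(0)\le\eta\,\mathbb E[J+J']-\frac{C(r-1)}2\Pr(J\ge r-1).\tag{6}$$

Take $t=\lfloor n(r-1)C/(16\eta(1-\lambda))\rfloor$. Then $(1-\lambda)t\ge4n(r-1)$. As $\mathbb EW_i\le2/(1-\lambda)$, Markov's inequality gives $\Pr(S_{n(r-1)}>t)\le1/2$. Hence $\Pr(J\ge r-1)\ge1/2$. By (2), $\mathbb EN_t\le(1-\lambda)t$, and so
$$\mathbb E[J+J']\le\frac{2((1-\lambda)t+1)}n+1\le\frac{(r-1)C}{8\eta}+2.$$
The right side of (6) is thus at most $2\eta-(r-1)C/8<0$. Therefore $T\ge t+1$. □

**Lemma 6.** *If $G$ has a single cycle and $\eta>0$, then*
$$T\le\frac{6(\ell d+9n)\,C}{\eta\,(1-\lambda)}.$$

**Proof:** The untruncated computation tree is a two-way infinite chain of blocks $P_j$, $j\in\mathbb Z$, with the root in $P_0$. The function-nodes of $P_0$ have level at most $n$. For $j\ne0$, those of $P_j$ have level in $\big((|j|-1)\ell,\ (|j|-1)\ell+2n\big]$. Fix a deviation on $U_k(x)$. Any block, whole or truncated, contributes at least $-\mathrm{OPT}=\eta-C$ to its excess.

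If $k+1<2n$, at most $1+2\lceil2n/\ell\rceil\le7n/\ell$ blocks have a function-node in $U_k(x)$. The excess is then at least $\eta-8(n/\ell)C$.

Otherwise, let $J=\lfloor(k+1-2n)/\ell\rfloor+1$. The *inner* blocks $P_{-J},\dots,P_J$ lie entirely in $U_k(x)$. At most $2\lceil2n/\ell\rceil\le6n/\ell$ other blocks have a function-node in it. Call an inner block *marked* if one of its variables disagrees with $\sigma^*$, and let $M$ be the number of marked blocks.

While at least $d$ inner blocks remain, some two of $d+1$ consecutive boundary variables have the same value. The $i\le d$ blocks between them form an assignment of $G_i$. Their excess is at least $i\eta$ if one of them is marked, and is zero otherwise. Remove these blocks and identify the two boundary variables. The process leaves at most $d-1$ blocks, so the inner blocks contribute at least $\eta M-(d-1)C$.

There are two cases.

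- *Both ends of the inner chain agree with $\sigma^*$.* The blocks that are left, if any, also form a ring, so the inner blocks contribute at least $\eta M\ge\eta$. The other blocks consist of descendants of the two ends and contribute zero.
- *One end disagrees with $\sigma^*$.* Then so do all its ancestors, and $M\ge J+1$. The total excess is at least $\eta+\eta J-(d+6n/\ell)C$.

In all cases the excess is at least $\eta-C'$, where $C'=(d+8n/\ell)C$. Let $H=\lceil(\ell d+8n)C/\eta\rceil$. For $k\ge H$ we have $k+1\ge2n$ and $J>(d+6n/\ell)C/\eta$, so the excess is at least $\eta$.

Since $\ln(C'/\eta)\le H$, Proposition 1 and Lemma 1 give $T\le2H+4H/\beta\le6H/(1-\lambda)$. Finally, $H\le(\ell d+9n)C/\eta$. □

**Proposition 3.** *For $n\ge3$, $d\ge3$ and $C\ge80\eta>0$, the worst-case convergence time on single-cycle graphs is*
$$\Theta\!\left(\frac{n\,d\,C}{\eta\,(1-\lambda)}\right),$$
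*with absolute constants. In particular, for no $\lambda\in(0,1)$ is it bounded by a polynomial in the length of the input.*

**Proof:** Combine Lemmas 5 and 6, using $\ell\le n$. For the last claim take $n=d=3$, $\eta=1$ and $C=2^b$ with $b\ge7$. The input has $O(b)$ bits, while $T>3\cdot2^b/16$. □

## 6 Convergence on a Single Cycle without Restrictions

We now drop the assumption $\eta>0$, and show that the messages converge regardless. Two lemmas on damped fixed point iterations come first. Write $\theta=\lambda(1-\lambda)$, and let $\|\cdot\|$ be the maximum norm.

**Lemma 7.** *Let $L$ be nonexpansive with a fixed point $u$, and let $z^t=\lambda z^{t-1}+(1-\lambda)Lz^{t-2}$. If $z^0$ and $z^1$ are within distance $r$ of $u$, then so is every $z^t$. Moreover, for an absolute constant $c$ and all $t\ge1$,*
$$\max\big(\|z^t-Lz^t\|,\ \|z^{t+1}-z^t\|\big)\le cr/\sqrt{\theta t}.$$

**Proof:** The first claim follows by induction. For the second, it suffices to show $\|z^t-Lz^{t-1}\|=O(r/\sqrt{\theta t})$, because
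$$z^{t+1}-z^t=(1-\lambda)(Lz^{t-1}-z^t),\qquad\|z^t-Lz^t\|\le\|z^t-z^{t+1}\|+\|z^{t+1}-Lz^t\|.$$
The bound $2r$ handles $t\le2$, so let $t\ge3$.

A token in state $(s,i)$ with $s\ge2$ moves to $(s-1,i)$ with probability $\lambda$, and to $(s-2,i+1)$ otherwise. Start two independent tokens at $(t,0)$ and $(t-1,1)$. Order the states by increasing $i$, and then by decreasing $s$, so that every move goes forward. Always move the token that is behind. Stop when the tokens coincide, or when the token behind has $s\le1$.

Give the pair of states $(s,i),(s',i')$ with $i\le i'$ the value $\|z^s-L^{i'-i}z^{s'}\|$. By the recursion, the triangle inequality and nonexpansiveness, this value is at most its expectation after one move. The final value is $0$ if the tokens coincide, and at most $2r$ otherwise. Hence
$$\|z^t-Lz^{t-1}\|\le2r\Pr(\text{the tokens never coincide}).$$

Draw both trajectories in advance. If they share a state, the tokens will coincide, since neither can pass that state before the other reaches it. After $j$ moves, either trajectory has $s+i=t-j$. So they share a state whenever their $i$-coordinates agree after equally many moves.

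Both trajectories have at least $j_0=\lfloor(t-1)/2\rfloor$ moves. The difference of their $i$-coordinates is a random walk that starts at $1$, takes each of the steps $\pm1$ with probability $\theta$, and otherwise stays. By reflection, it avoids $0$ for $j_0$ steps with probability $\Pr(X-X'\in\{0,1\})$, where $X,X'$ are independent $\mathrm{Bin}(j_0,1-\lambda)$ variables. This is at most $2\max_i\Pr(X=i)=O(1/\sqrt{\theta j_0})$. □

**Lemma 8.** *Consider a strongly connected digraph with $m$ nodes and arc weights $w$. Suppose that the least weight of a cycle is $0$, and that every simple cycle of positive weight has weight at least $\kappa\in(0,1]$. Let*
$$(Lz)(v)=\min_{v\to v'}\,[w(v,v')+z(v')].$$
*Then $L$ has a fixed point. If $z^t$ and $r$ are as in Lemma 7 and $0<\varepsilon\le1/2$, then after*
$$O\big(m^2(r^2/\kappa^2+\log(1/\varepsilon))/\theta\big)$$
*steps the sequence stays within $\varepsilon$ of a single fixed point.*

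**Proof:** The map $L$ is nonexpansive. Call a node *critical* if it lies on a cycle of weight zero. Let $\mathrm{dist}(v,v')$ be the least weight of a possibly empty walk from $v$ to $v'$. Following the standard construction of min-plus eigenvectors [3], put
$$\hat z(v)=\min_{v'\text{ critical}}[\mathrm{dist}(v,v')+z(v')].$$
The vector $L\hat z$ is the same minimum over non-empty walks. An empty walk at a critical node can be replaced by a zero-weight cycle, so $L\hat z=\hat z$.

We claim that
$$\|z-Lz\|\le\delta<\kappa/m\quad\Longrightarrow\quad\|z-\hat z\|\le(m-1)\delta.\tag{7}$$
Every arc satisfies $z(v)\le w(v,v')+z(v')+\delta$. Summing along a shortest path gives $z\le\hat z+(m-1)\delta$.

Conversely, fix a minimizing arc at each node. It satisfies $z(v)\ge w(v,v')+z(v')-\delta$. From any node, these arcs lead within $m-1$ steps to a simple cycle of such arcs. That cycle has weight at most $m\delta<\kappa$, so its nodes are critical. Summing along the path gives $z\ge\hat z-(m-1)\delta$, which proves (7).

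Let $r_t$ be the minimum of $\max(\|z^t-u\|,\|z^{t+1}-u\|)$ over fixed points $u$. Apply Lemma 7 from time $t$, and then (7). This gives
$$r_{t+s}\le cm\,r_t/\sqrt{\theta s}$$
whenever the right side is less than $\kappa$. So $r_s<\kappa\le1$ for any $s>(cmr/\kappa)^2/\theta$. After that, every $\lceil4c^2m^2/\theta\rceil$ steps at least halve $r_t$. Once $r_t\le\varepsilon$, the first claim of Lemma 7 applies. □

We measure a message by its *span*, which is its largest entry minus its smallest. The distance between two messages is the span of their difference, so additive constants are ignored. Let $K\ge1$ be an upper bound on $\sum_f\max f$.

**Proposition 4.** *On every single-cycle graph and for every $\lambda\in(0,1)$, the messages of Damped Max-sum converge, up to additive constants, to a fixed point of standard Max-sum. If the costs are integers and $0<\varepsilon\le1/2$, all messages stay within $\varepsilon$ of their limits after*
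$$O\!\left(\frac{n^2d^2\,\big(d^2K^2+\log(n/\varepsilon)\big)}{\lambda(1-\lambda)}\right)$$
*iterations.*

**Proof:** The message $R_{f\to x}$ has span at most $\max f$, and it is 1-Lipschitz in span as a function of its input. So every message in $Q^t$ has span at most $K$, and it suffices to treat these messages.

Say that $y\to g$ *feeds* $x\to f$ if $g\ne f$ joins $y$ and $x$. A message has at most $n$ feeders. Call $x\to f$ *cyclic* if its edge is on the cycle, *inward* if deleting its edge separates $x$ from the cycle, and *outward* otherwise. We treat the three kinds in turn.

*Inward messages.* These are fed only by inward messages. Define $Q^\infty$ on them by $Q^\infty=F(Q^\infty)$, recursively from the leaves. Let $e^t$ be the vector of distances from $Q^t$ to $Q^\infty$, and let $A$ be the 0/1 feeding matrix. Then
$$e^t\le\lambda e^{t-1}+(1-\lambda)Ae^{t-2},\qquad e^0,e^1\le K\mathbf1.$$
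Feeding chains are paths in a tree, so $A^n=0$ and $A^k\mathbf1\le n\mathbf1$. By Lemma 2, every entry of $e^t$ is at most $nK\Pr(N_t<n)$.

Set $p_t=n^2K\Pr(N_t<n)$. By (3) and $\mathbb Ee^{\Gamma_n/2}=2^n$, for $t\ge2n$ we have
$$p_t\le n^2K\,2^ne^{-(1-\lambda)(t-2n)/2}.$$
Hence there is $t_0=O((n+\log(K/\varepsilon))/(1-\lambda))$ such that
$$p_{t_0}\le\varepsilon\qquad\text{and}\qquad(1-\lambda)\sum_{s\ge t_0}p_s\le\varepsilon.$$

*Cyclic messages.* Fix a direction around the cycle $y_1,\dots,y_\ell$, with indices modulo $\ell$. Let $f_i$ join $y_{i-1}$ and $y_i$, and write $Q_i=Q_{y_i\to f_{i+1}}$. Then
$$F(Q^t)_i(a)=\min_b[f_i(b,a)+Q^t_{i-1}(b)]+h^t_i(a),$$
where $h_i^t$ is the sum of the messages that $y_i$ receives from off the cycle. It is within $p_t$ of the vector $h_i^\infty$ computed from $Q^\infty$.

Form a digraph on the $m\le\ell d$ pairs $(i,a)$. Give it arcs $(i,a)\to(i-1,b)$ of weight $f_i(b,a)+h_i^\infty(a)-\mu$, where $\mu\ge0$ is chosen so that the least cycle weight is zero. There are finitely many simple cycles, so Lemma 8 applies with some $\kappa>0$. Each simple cycle makes at most $d$ laps. For integer costs, $\ell\mu$ is therefore a fraction with denominator at most $d$, and we can take $\kappa=1/d$.

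Any node reaches any other in at most $\ell$ arcs, with total weight at most $K$. So a fixed point of $L$ can be shifted to have all its entries in $[0,K]$.

Start the iteration $z^t$ of Lemma 8 at times $t_0$ and $t_0+1$ from the actual cyclic messages, each shifted into $[0,K]$. We may then take $r=K$. The largest distance $\Delta_t$ between $Q_i^t$ and $z_i^t$ vanishes at these two times, and afterwards satisfies
$$\Delta_t\le\lambda\Delta_{t-1}+(1-\lambda)(\Delta_{t-2}+p_{t-2}).$$
So $\Delta_t\le(1-\lambda)\sum_{s\ge t_0}p_s\le\varepsilon$ for all $t\ge t_0$. By Lemma 8, from a time
$$t_1=t_0+O\big(m^2(K^2/\kappa^2+\log(1/\varepsilon))/\theta\big)$$
onward, each cyclic message stays within $3\varepsilon$ in span of a fixed vector. This holds for both directions. As $\varepsilon$ is arbitrary, the cyclic messages are Cauchy modulo constants. They therefore converge, and from time $t_1$ they are within $6\varepsilon$ of their limits.

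*Outward messages.* Extend $Q^\infty$ to these by $Q^\infty=F(Q^\infty)$, recursively away from the cycle. Each outward message has at most one outward feeder. Their feeding matrix $A$ thus satisfies $A\mathbf1\le\mathbf1$ and $A^n=0$. Their distances to $Q^\infty$ are at most $2K$, and for $t\ge t_1+2$ they satisfy
$$e^t\le\lambda e^{t-1}+(1-\lambda)(Ae^{t-2}+6n\varepsilon\mathbf1).$$
By Lemma 2, each distance is at most $2K\Pr(N_{t-t_1}<n)+6n^2\varepsilon$. For $t\ge t_1+t_0$ this is at most $8n^2\varepsilon$.

So all messages converge, and passing to the limit in (1) shows that the limit is a fixed point of $F$ modulo constants. Replacing $\varepsilon$ by $\varepsilon/(8n^2)$, and using $m\le nd$ and $\kappa=1/d$, gives the stated bound. □

Proposition 4 concerns messages only. When $\eta\le0$, we make no claim that the limiting beliefs identify an optimal solution.

## 7 Conclusion

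We bounded the beliefs of Damped Max-sum by averages over undamped computation trees of random depth. On trees with a unique optimum, this gives the exact worst-case convergence time, in which the diameter and the logarithm of the cost ratio contribute additively.

A single cycle changes the picture. Damping always makes the messages converge, but even under the usual condition for optimality, reaching the optimal solution can take time linear in the cost ratio.

Two questions remain. One is whether the quadratic dependence on $K$ in Proposition 4 can be made linear. The other is which natural classes of graphs with several cycles satisfy the hypothesis of Proposition 1.
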